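# Efficient root-$n$ estimation in the single risk competing risks model with an unknown Archimedean copula

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single risk approach to competing risks, the risk of interest follows a proportional hazards model and the distribution of the other risk is left unspecified. Root-$n$ inference in this setting has so far required a parametric copula family. This paper treats the Archimedean generator as an unknown function, along with the baseline hazard and the conditional distribution of the other risk. With one continuous covariate, and without an exclusion restriction, the model is shown to be identifiable and to depend on the observable hazards in a Lipschitz way. We construct $\sqrt n$-consistent, asymptotically normal and semiparametrically efficient estimators of the regression coefficients, the latent survival function and the copula. The main condition is explicit and concerns the hazards at time zero. Whenever it fails in a design with continuous covariates, some model with these initial hazards carries zero information about the latent survival function.

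*Keywords:* dependent censoring, Archimedean copula, identifiability, semiparametric efficiency.

## 1 Introduction

Many spells studied in medicine, engineering and economics can end for more than one reason. Let $T$ be the latent duration of interest and $C$ the time at which any other risk would end the spell. Their survival functions given covariates $z$ are $S(t|z)$ and $R(t|z)$. Only $X=\min\{T,C\}$ and the cause of exit are recorded, and these do not determine $S$ (Tsiatis, 1975). The Cox model estimates $S$ at rate $\sqrt n$ without a model for $R$, but it assumes that the two risks are independent.

We first state what this paper adds. Independence can be replaced by an Archimedean copula with a nonparametric generator, while $R$ remains unmodelled and the rate remains $\sqrt n$. A single continuous covariate suffices, and it may affect both risks. We also derive the efficiency bound and attain it.

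Earlier work follows several routes. The first specifies how covariates act on both risks. Heckman and Honoré (1989) and Abbring and van den Berg (2003) identify an unknown dependence structure in this way, using limits as $t\to0$. Identification of this kind need not permit $\sqrt n$ estimation, as Hahn (1994) shows for the mixed proportional hazards model.

The second route takes the copula as known and recovers the margins with the copula-graphic estimator (Zheng and Klein, 1995; Rivest and Wells, 2001). The third estimates the parameter of a known copula family. It uses models for both margins (Czado and Van Keilegom, 2023; Deresa and Van Keilegom, 2024) or exclusion restrictions (Hiabu et al., 2025; Akhmedov, 2026).

The single risk approach restricts only $S$. Wang (2023) takes $S$ to be exponential. Lo and Wilke (2022), which is our starting point, allow parametric and semiparametric regression models for $S$. They estimate the dependence by making the copula-graphic estimator agree with the marginal model. Both papers work within a known one-parameter Archimedean family.

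Some recent papers dispense with the family. The closest is Tedesco (2026), who identifies an unknown generator from a covariate that affects $C$ but not $T$. For a categorical covariate he proves consistency of a sieve estimator, and asymptotic normality when the generator lies in a fixed finite-dimensional class. Jimenez and Laverny (2026) identify a nonparametric class of generators when both margins are parametric. Shih et al. (2026) identify ratios of covariate effects under an exclusion restriction and an unknown copula. None of these papers gives a $\sqrt n$ estimator of $S$ under a nonparametric generator.

Our contributions are the following.

1. We prove identifiability together with a global Lipschitz stability inequality (Proposition 1). The finite mean condition of Elbers and Ridder (1982), which rules out the Gumbel copula, is not needed.
2. We show that our condition on the initial hazards cannot be weakened when the covariates are continuous (Proposition 2).
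3. We construct efficient $\sqrt n$ estimators of the regression coefficients, of $S$ and of the copula, with consistent variance estimators (Proposition 3). This is the main result.

Section 2 presents the model, Section 3 treats identifiability and Section 4 estimation. All proofs are in Supplementary Material S.I.

## 2 The model

### 2.1 Competing risks

The covariates take values in $\mathcal Z=[0,1]^k\times\mathcal D$, where $k\ge1$ and $\mathcal D$ is the finite set of values of any discrete covariates. We assume that $\mathcal Z$ is not contained in a hyperplane. We write $dz$ for the product of Lebesgue and counting measure, and $p$ for the density of $Z$. Smoothness in $z$ refers to the continuous coordinates.

Follow-up ends at time $1$. For $t\le 1$, let $N_1(t)$ and $N_2(t)$ indicate an exit by time $t$ due to $T$ and to $C$, and let $Y(t)=\mathbb 1\{X\ge t\}$. The data are $n$ independent copies $O_i$ of $O=(N_1,N_2,Z)$. The cause-specific hazards are $h_1(t|z)$ and $h_2(t|z)$. Put
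$$A(t|z)=\int_0^t(h_1+h_2)(y|z)\,dy,\qquad \pi=e^{-A},\qquad U=\max_zA(1|z),$$
so that $\pi$ is the overall survival function. The counting process martingales are given by $dM_j=dN_j-Yh_j\,dt$. The inner product and norm of $L^2([0,1]\times\mathcal Z,dt\,dz)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Throughout, $r\ge2$ is an integer.

**Assumption 1.** *The functions $p$, $h_1$ and $h_2$ are positive and of class $C^r$ on $[0,1]\times\mathcal Z$.*

### 2.2 Copula model

**Assumption 2.** *The joint survival function is*
$$\Pr(T>t,C>c\,|\,z)=\mathcal K\big(S(t|z),R(c|z)\big),\qquad \mathcal K(s_1,s_2)=\phi\big(\phi^{-1}(s_1)+\phi^{-1}(s_2)\big),$$
*where $\phi^{-1}(s)=g(-\log s)$ and*
$$g(u)=\int_0^ue^{m(y)}dy,\qquad m(u)=\kappa\log u+m_0(u).$$
*The number $\kappa\ge0$ and the function $m_0\in C^r[0,\infty)$ are unknown, with $m_0(0)=0$. The function $1+m'$ is positive and bounded away from zero on bounded intervals.*

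The normalisation $m_0(0)=0$ fixes the irrelevant scale of the generator. The function $1+m'(u)$ is the cross-ratio of Oakes (1989) at joint survival level $e^{-u}$, and its non-negativity is equivalent to convexity of the generator.

Independence corresponds to $m=0$. The Clayton and Gumbel copulas with parameter $\rho$ correspond to $m(u)=\rho u$ and $m(u)=(\rho-1)\log u$. The Frank copula is also covered. The finite slope condition on $\phi$ in Lo and Wilke (2022) amounts to $\kappa=0$.

### 2.3 Marginal survival model

**Assumption 3.** *$S(t|z)=\exp(-\Lambda(t|z))$, where $\Lambda(t|z)=\int_0^te^{\ell(y)+z'\beta}dy$. The vector $\beta$ and the log baseline hazard $\ell\in C^r[0,1]$ are unknown.*

No functional form is imposed on $R$. We collect the unknowns in $\theta=(\beta,\ell,\kappa,m_0)$. The next lemma is the copula-graphic formula of Rivest and Wells (2001) written in terms of hazards; see also Tedesco (2026, Proposition 2).

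**Lemma 1.** *Under Assumptions 1–3,*
$$\log h_1(t|z)=\ell(t)+z'\beta+m(\Lambda(t|z))-m(A(t|z)).\tag{1}$$
*Conversely, let $\theta$ and $A$ be given, define $h_1$ by (1), and suppose that $h_2=\partial_tA-h_1>0$. Then there is an $R$ for which the model has cause-specific hazards $h_1$ and $h_2$.*

Equation (1) is therefore the only equality restriction on the data. For a candidate value $\tilde\theta$, define the residual
$$Q(\tilde\theta)=\log h_1+\tilde m(A)-\tilde\ell-z'\tilde\beta-\tilde m(\tilde\Lambda).\tag{2}$$

## 3 Identifiability

### 3.1 Variation in the covariates

Let $a(z)=\partial_tA(0|z)$ and $b(z)=\partial_t\Lambda(0|z)$ be the initial hazards of $X$ and $T$. Letting $t\to0$ in (1) gives $(b/a)^{1+\kappa}=h_1(0|z)/a<1$, so $0<b<a$.

**Assumption 4.**

*(i) For every $t\in(0,1]$, $\pi(t|z)$ is not constant in $z$.*

*(ii) For some value of the discrete covariates, $\log a$ is not an affine function of the continuous covariates.*

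*(iii) There is no real $s\ge-1/2$, $s\ne0$, for which $a^s-b^s$ is constant on $\mathcal Z$.*

To interpret (iii), add a small multiple of $u^s$ to $m$. Near $t=0$ the right side of (1) changes by that multiple of $t^s(b^s-a^s)$. The baseline hazard can absorb this change exactly when it is free of $z$. The value $-1/2$ is the boundary for square integrability of $t^s$. Part (ii) plays the same role for the perturbation $\log u$, which could otherwise be absorbed by $\ell$ and $\beta$ together.

Part (i) holds, for example, if some change in the covariates lowers $R$ without raising $S$. For given $b$, parts (ii) and (iii) exclude only a finite-dimensional family of functions $a$. They are simple to check when the initial hazard of $C$ is log-linear.

**Lemma 2.** *Let all covariates be continuous, and let the marginal hazard of $C$ at time zero be proportional to $\exp(z'\beta_C)$. Then Assumption 4(ii) and (iii) hold if and only if $\beta_C\notin\{0,\beta\}$.*

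### 3.2 Identifiability and stability

Call a set of candidate values *bounded* if $\tilde\beta$, $\tilde\kappa\ge0$, $\sup|\tilde\ell|$ and, for every $u$, the Lipschitz constant of $\tilde m_0$ on $[0,u]$ are bounded over the set.

**Proposition 1.** *Let Assumptions 1–4 hold. For every bounded set of candidates there is a constant $K$ such that, for all $\tilde\theta$ in the set,*
$$|\tilde\beta-\beta|+\|\tilde\ell-\ell\|+\inf_{c\in\mathbb R}\|(\tilde m-m)\circ A-c\|\le K\,\|Q(\tilde\theta)\|.\tag{3}$$
*In particular, the distribution of $O$ determines $\beta$, both margins on $[0,1]$, and the copula on the region $\{\mathcal K\ge e^{-U}\}$.*

The inequality is global and loses no derivatives. Although parts (ii) and (iii) of Assumption 4 refer to time zero, the right side of (3) is an average over the whole follow-up. No limit as $t\to0$ has to be estimated, and this is what makes the rate $\sqrt n$ possible. The generator below the level $e^{-U}$ does not affect the data.

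### 3.3 Necessity of the conditions

Some condition is needed even within a one-parameter family. For $\rho,c>0$, let
$$A(t|z)=\frac{e^{\rho ct}-1}{\rho c}\,e^{z'\beta}+ct,\qquad h_1(t|z)=e^{z'\beta}.$$
Then (1) holds with $(m,\ell)=(0,0)$, and also with $m(u)=\rho u$ and $\ell(t)=\rho ct$. By Lemma 1, an independence model and a Clayton model with different $S$ generate the same data, whatever the distribution of $Z$. Here $a-b=c$, so Assumption 4(iii) fails at $s=1$. The example shows that Proposition 2 in the 2022 version of Lo and Wilke requires an additional hypothesis.

The next result shows that the whole range $s\ge-1/2$ matters for estimation.

**Proposition 2.** *Let $0<b<a$ be $C^r$ functions on $\mathcal Z$ with $\log b$ affine. Suppose that $\log a$ is affine, or that $a^s-b^s$ is constant for some real $s\ge-1/2$, $s\neq 0$. Let $T$ and $C$ be conditionally independent and exponential with rates $b(z)$ and $a(z)-b(z)$. At this point of the model defined by Assumptions 1–3, the information for $S(t|z)$ is zero for every $t\in(0,1]$ and every $z$. No regular $\sqrt n$-consistent estimator of $S(t|z)$ exists there.*

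The proof does not use a continuous covariate. Every function of a single binary covariate is affine, so the conclusion also applies to every two-sample problem with independent exponential risks.

## 4 Estimation

### 4.1 The estimator

Let $\nu(\theta)$ be a component of $\beta$, a value $S(t|z)$ with $t\le1$, or a value $\mathcal K(s_1,s_2)>e^{-U}$. For a direction $v=(\dot\beta,\dot\ell,\dot\kappa,\dot m_0)$ with $\dot m_0(0)=0$, put
$$|v|_*=|\dot\beta|+\sup|\dot\ell|+|\dot\kappa|+\operatorname{Lip}(\dot m_0),\qquad \dot m(u)=\dot\kappa\log u+\dot m_0(u).$$
Only directions with $|v|_*<\infty$ are considered. Let $\nu'_\theta(v)$ be the derivative of $\nu$. The derivative of the right side of (1), with $A$ held fixed, is
$$Lv=\dot\ell+z'\dot\beta+\dot m(\Lambda)-\dot m(A)+m'(\Lambda)\int_0^t\big(\dot\ell(y)+z'\dot\beta\big)\,\Lambda(dy|z).\tag{4}$$

For a square integrable weight $w(t,z)$, let $w^\sharp(t,z)=\int_t^1w(y,z)\,m'(A(y|z))\,dy$ and
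$$\psi_w(O)=\int_0^1\frac{w/h_1+w^\sharp}{\pi p}\,dM_1+\int_0^1\frac{w^\sharp}{\pi p}\,dM_2,\tag{5}$$
with the integrands evaluated at $z=Z$. The variance of $\psi_w$ is
$$V(w)=\iint\frac{(w/h_1+w^\sharp)^2h_1+(w^\sharp)^2h_2}{\pi p}\,dt\,dz.\tag{6}$$

**Assumption 5.** *$r\ge3(k+2)$. The true $\theta$ lies in a known bounded set $\Theta$ of parameter values, over which the $C^r$ norms of $\tilde\ell$ on $[0,1]$ and of $\tilde m_0$ on each bounded interval are also bounded.*

Split the sample into two halves. Steps 1–3 use the first half, and hats denote plug-in versions.

*Step 1.* Estimate $p$ and the sub-densities $p\pi h_j$ by boundary-corrected kernel estimators of order $r$. Form $\hat h_1$ and $\hat h_2$ from these, using $p\pi=p-\int_0^tp\pi(h_1+h_2)$. By the standard uniform rate for density estimators (see Giné and Nickl, 2016), $\hat p$, $\hat h_1$ and $\hat h_2$ have uniform error $O_p(\varepsilon_n)$, where
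$$\varepsilon_n=(\log n/n)^{r/(2r+k+1)}.$$
Any other estimators with this property may be used. Put $\hat A=\int_0^t(\hat h_1+\hat h_2)$ and $\hat\pi=e^{-\hat A}$.

*Step 2.* Let $\hat\theta$ minimise $\|\hat Q(\tilde\theta)\|$ over $\Theta$, up to an error of $1/n$.

*Step 3.* Let $\hat w$ minimise $\hat V(w)$ subject to
$$\big|\langle w,\hat Lv\rangle-\nu'_{\hat\theta}(v)\big|\le n^{-1/4}|v|_*\quad\text{for all }v.\tag{7}$$

*Step 4.* With $\mathbb P_2$ denoting the average over the second half, compute
$$\nu(\hat\theta)+\langle\hat w,\hat Q(\hat\theta)\rangle+\mathbb P_2\hat\psi_{\hat w}.\tag{8}$$

Exchange the two halves, and let $\hat\nu$ be the mean of the two values of (8). Let $\hat\sigma^2$ be the mean of the two values of $\hat V(\hat w)$. All steps are well defined with probability tending to one. Otherwise the estimates are set to zero.

Step 2 extends the minimum distance idea of Lo and Wilke (2022). Steps 3 and 4 use familiar devices: a one-step correction with sample splitting (Schick, 1986), and weights of minimal variance under an approximate balance constraint (Javanmard and Montanari, 2014; Hirshberg and Wager, 2021). What is new is that balancing weights of finite variance exist in this model. This follows from Proposition 1.

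### 4.2 Large sample properties

**Proposition 3.** *Let Assumptions 1–5 hold.*

*(i) There are square integrable $w$ with $\langle w,Lv\rangle=\nu'_\theta(v)$ for all $v$. Exactly one of them, $w_0$, minimises $V$.*

*(ii) $\psi_{w_0}$ is the efficient influence function for $\nu$ in the model defined by Assumptions 1–3.*

*(iii) We have $\hat\sigma^2\overset{p}{\to}V(w_0)$ and*
$$\sqrt n\big(\hat\nu-\nu(\theta)\big)=\frac1{\sqrt n}\sum_{i=1}^n\psi_{w_0}(O_i)+o_p(1)\overset{d}{\to}N\big(0,V(w_0)\big).$$
*Hence $\hat\nu$ is regular and semiparametrically efficient.*

The expansion gives joint normality for finitely many functionals. It yields Wald intervals for hazard ratios and survival probabilities, and a test of independent censoring through $\mathcal K(s_1,s_2)-s_1s_2$.

The value $\beta=0$ is allowed. Under our assumptions the result therefore also gives $\sqrt n$ inference in the exclusion model of Tedesco (2026), with a continuous covariate and a nonparametric generator.

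## 5 Summary and Conclusion

A proportional hazards model for one risk and a continuous covariate permit efficient $\sqrt n$ inference without a copula family, a model for the other risk or an exclusion restriction. For continuous covariates, Propositions 2 and 3 together determine exactly which initial hazards guarantee this under the remaining assumptions.

Several restrictions remain. The copula is Archimedean and does not vary with $z$, and the hazards are finite and positive at zero. We have not tried to minimise the order of smoothness in Assumption 5. Finite sample behaviour is not studied here, and Proposition 2 suggests large variances when Assumption 4 is close to failing.

## Supplementary Material

### S.I: Proofs

We write $\lesssim$ for inequality up to a constant, and $K\ge1$ for a constant that may change between occurrences. Constants depend only on the true model and, where relevant, on the set of candidates and on $\nu$. For a function of one variable, $\|\cdot\|_x$ is the norm of $L^2(0,x)$. For a function of $(t,z)$ it is the norm of $L^2((0,x)\times\mathcal Z)$.

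**Proof of Lemma 1.** Put $\Lambda_C=-\log R$. Assumption 2 gives $g(A)=g(\Lambda)+g(\Lambda_C)$. Differentiating the joint survival function in each argument on the diagonal gives
$$g'(A)h_1=\partial_tg(\Lambda),\qquad g'(A)h_2=\partial_tg(\Lambda_C).$$
The first equation is (1).

For the converse, define the increasing function $\Lambda_C$ by $g(\Lambda_C)=\int_0^tg'(A)h_2$, and extend the margins beyond time $1$. Then $g(\Lambda)+g(\Lambda_C)=g(A)$, so the overall survival function is $e^{-A}$. The displayed equations show that the cause-specific hazards are $h_1$ and $h_2$. $\square$

**Proof of Lemma 2.** Let $c(z)$ be the initial hazard of $C$. Letting $t\to0$ in $g(A)=g(\Lambda)+g(\Lambda_C)$ gives
$$a^{1+\kappa}=b^{1+\kappa}+c^{1+\kappa}.$$
Hence $\log a$ is affine exactly when $\beta_C=\beta$. If $\beta_C=0$, part (iii) fails at $s=1+\kappa$.

Now let $\beta_C\ne0$, and suppose that $a^s-b^s=d$ for some real $s\ne0$. Then $d\neq0$, and by analyticity the identity extends to $\mathbb R^k$. If $\beta=0$, it forces $c$ to be constant, a contradiction. Otherwise take a ray along which $b^s\to0$ and $c$ is not constant. If $s<0$, then $a^s<b^s\to0$, which gives $d=0$. If $s>0$, then $c\to d^{1/s}>0$, which is impossible for a non-constant exponential. $\square$

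The following inequality is the core of the paper.

**Lemma 3.** *Let Assumptions 1–4 hold. For a vector $\gamma$ and functions $\alpha\in L^2(0,1)$ and $\mu\in L^2(0,U)$, put*
$$e(t,z)=\alpha(t)+z'\gamma+\mu(\Lambda(t|z))-\mu(A(t|z)).\tag{9}$$
*Then, uniformly in $\gamma$, $\alpha$, $\mu$ and $x\in(0,1]$,*
$$\sqrt x\,|\gamma|+\|\alpha\|_x+\inf_c\|\mu\circ A-c\|_x\lesssim\|e\|_x.$$

**Proof.** The derivatives $\partial_tA$ and $\partial_t\Lambda$ lie between positive constants, so all changes of variable below alter norms by bounded factors. Both sides of the inequality are thus continuous in $(\alpha,\mu)\in L^2\times L^2$, and we may assume that $\alpha$ and $\mu$ are smooth functions on $[0,\infty)$.

The ratios $A/t$ and $\Lambda/t$ extend to positive $C^2$ functions on $[0,1]\times\mathcal Z$, equal to $a$ and $b$ at $t=0$. We have $\Lambda/A<1$ on this compact set. Define
$$J(x)=\sqrt x\,|\gamma|+\|\alpha\|_x+\|\mu\circ A\|_x,$$
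and note that $\|\mu\|_{x/K}\lesssim J(x)$.

*Step 1: propagation to later times.* We show that there is $q<1$ with
$$J(x)\lesssim J(qx)+\|e\|_x,\qquad x\in(0,1].\tag{10}$$

Let $U(t)=\max_zA(t|z)$. By Assumption 4(i) and (ii), $A/t$ is non-constant in $z$ for every $t\in[0,1]$. By compactness and uniform continuity there is $\omega<1$ such that $\Lambda\le\omega A$ and the sets
$$\mathcal Z_t=\{z:A(t|z)\le\omega U(t)\}$$
have measure bounded away from zero. Since $U(\cdot)$ is Lipschitz and $U(x)\gtrsim x$, there is $q<1$ with $U(qx)\ge\sqrt\omega\,U(x)$ for all $x$.

The set of $z$ with $A(qx|z)\ge\sqrt\omega\,U(qx)$ also has measure bounded away from zero. For these $z$, the range of $A(\cdot|z)$ over $[0,qx]$ contains $[0,\omega U(x)]$. Hence
$$\|\mu\|_{\omega U(x)}\lesssim\|\mu\circ A\|_{qx}.$$

Solve (9) for $\alpha(t)$, square, and integrate over $z\in\mathcal Z_t$ and $t\le x$. Both arguments of $\mu$ are then at most $\omega U(x)$, so
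$$\|\alpha\|_x\lesssim\|e\|_x+\sqrt x|\gamma|+\|\mu\|_{\omega U(x)}.$$
Solving (9) for $\mu\circ A$ gives the same bound for $\|\mu\circ A\|_x$. This proves (10).

*Step 2: replacing the cumulative hazards by their tangents at zero.* Put
$$e_0(t,z)=\alpha(t)+z'\gamma+\mu(b(z)t)-\mu(a(z)t).$$
We show that, for all small $x$,
$$\|e_0\|_x\lesssim\|e\|_{Kx}+xJ(Kx).\tag{11}$$

Fix the discrete covariates as in Assumption 4(ii). The gradient of $\log a$ is continuous and non-constant on the open cube, so it takes infinitely many values. The gradient of $\log b$ is constant. There are therefore a closed ball $\mathcal B$ in the open cube and a directional derivative $\partial$ such that
$$\partial\log a\ne0\quad\text{and}\quad\partial\log(a/b)\ne0\qquad\text{on }\mathcal B.\tag{12}$$

For small $u$ and $z\in\mathcal B$, write the solution of $A(t|z)=u$ as $t=u\varphi_1(u,z)$, and write $\Lambda(t|z)=u\varphi_2(u,z)$ at that time. By the implicit function theorem $\varphi_1$ and $\varphi_2$ are $C^2$, with $\varphi_1(0,\cdot)=1/a$ and $\varphi_2(0,\cdot)=b/a$. By (12), $\partial\varphi_j$ is bounded away from zero for small $u$.

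Let $\chi$ be a smooth probability density supported inside $\mathcal B$. Averaging (9) over the level set $A=u$ gives $\mu=\mu_1+\mu_2$, where
$$\mu_1(u)=\int\chi\,\{\alpha(u\varphi_1)+\mu(u\varphi_2)+z'\gamma\}\,dz,\qquad \mu_2(u)=-\int\chi\,e(u\varphi_1,z)\,dz.$$
For smooth $F$ we have
$$u\,\partial_u\{F(u\varphi_j)\}=\frac{\varphi_j+u\partial_u\varphi_j}{\partial\varphi_j}\;\partial\{F(u\varphi_j)\}.$$
Integration by parts in $z$ therefore yields
$$|u\mu_1'(u)|\lesssim\int_{\mathcal B}\{|\alpha(u\varphi_1)|+|\mu(u\varphi_2)|\}\,dz.$$
Consequently,
$$\|u\mu_1'\|_x\lesssim J(Kx),\qquad\|\mu_2\|_x\lesssim\|e\|_{Kx}.$$

For $y\in[0,1]$ let $A_y=yA+(1-y)at$. Its $t$-derivative lies between positive constants. Since $|A-at|\lesssim t^2$,
$$|\mu_1(A)-\mu_1(at)|\lesssim t\int_0^1|A_y\,\mu_1'(A_y)|\,dy.$$
It follows that
$$\|\mu(A)-\mu(at)\|_x\lesssim x\|u\mu_1'\|_{Kx}+\|\mu_2\|_{Kx}.$$
The same bound holds for $\mu(\Lambda)-\mu(bt)$. This proves (11).

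*Step 3: the limiting equation.* Let $\bar a=\max\partial_tA$. We show that, for all $x>0$,
$$\sqrt x\,|\gamma|+\|\alpha\|_x+\inf_c\|\mu-c\|_{\bar ax}\lesssim\|e_0\|_{Kx}.\tag{13}$$
The claim is invariant under a common rescaling of $t$ and $u$, so we take $x=1$.

*(a) Multipliers.* Let $\mathbb H=\{s\in\mathbb C:\operatorname{Re}s\ge-1/2\}$. Suppose that $G$ is analytic on $\mathbb H$ with $|G(s)|\lesssim K^{\operatorname{Re}s}$. Let $G[\cdot]$ be the Mellin multiplier on $L^2(0,\infty)$ that multiplies the component $u^s$, $\operatorname{Re}s=-1/2$, by $G(s)$. The multiplier $c^s$ is the dilation $F\mapsto F(c\,\cdot)$.

By the Paley–Wiener theorem in the variable $\log u$, a multiplier that is bounded and analytic on $\mathbb H$ is causal: its output on $(0,x)$ depends only on its input on $(0,x)$. Applying this to $K^{-s}G(s)$ gives
$$\|G[F]\|_x\lesssim\|F\|_{Kx}.\tag{14}$$
These operators therefore act on all functions that are square integrable on bounded intervals, and their composition corresponds to multiplication of the multipliers.

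The multiplier $s/(s+1)$ is the operator $PF(u)=F(u)-u^{-1}\int_0^uF$. It satisfies $P1=0$ and $P\log u=1$. Integrating the identity $\{u^{-1}(\int_0^uF)^2\}'=F^2-(PF)^2$ gives the classical formula $\|PF\|_x=\inf_c\|F-c\|_x$. Applying it twice,
$$\|P^2\mu\|_x=\inf_{c,c_1}\|\mu-c-c_1\log u\|_x.\tag{15}$$

*(b) A left inverse.* Put $\Delta(s,z)=b(z)^s-a(z)^s$. For every $s\in\mathbb H\setminus\{0\}$, the function $\Delta(s,\cdot)$ is non-constant. For real $s$ this is Assumption 4(iii). For non-real $s$, constancy would give $(a/b)^s=\partial\log b/\partial\log a\in\mathbb R$ on $\mathcal B$. This is impossible, because $\log(a/b)$ covers an interval by (12).

We construct $W(s,z)$, analytic in $s\in\mathbb H$ and with $|W|\lesssim K^{\operatorname{Re}s}$, such that
$$\int W\,dz=0,\qquad\int W\Delta\,dz=\frac s{s+1}.\tag{16}$$

Choose bounded probability densities $\chi_1$ and $\chi_2$ on $\mathcal B$ such that the maximum of $a$ on the support of $\chi_2$ is less than its minimum on the support of $\chi_1$. Let $E_1$ and $E_2$ be the corresponding expectations. The function $W_1=\chi_2\,E_1a^{-s}-\chi_1a^{-s}$ integrates to zero, and
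$$G_1(s):=\int W_1\Delta\,dz=1-E_1(b/a)^s-E_1a^{-s}\,E_2a^s+E_1a^{-s}\,E_2b^s.$$
By (12), both $\log a$ and $\log(a/b)$ have densities under $\chi_1$. Up to sign, each of the last three terms is therefore the Laplace transform of an integrable density with compact support in $(0,\infty)$. So $G_1$ is entire, and by the Riemann–Lebesgue lemma $G_1(s)\to1$ as $|s|\to\infty$ in $\mathbb H$. In particular $G_1$ has finitely many zeros in $\mathbb H$.

Next choose a bounded function $W_2(z)$ with integral zero such that the entire function
$$G_2(s)=s^{-1}\int W_2\,\Delta\,dz$$
vanishes at none of these zeros. This is possible because each zero excludes only a proper linear subspace of such functions. For $s\neq0$ the subspace is proper since $\Delta(s,\cdot)$ is non-constant. For $s=0$ it is proper since $G_2(0)=-\int W_2\log(a/b)\,dz$ and $a/b$ is non-constant.

By Hermite interpolation there is a polynomial $F_2$ in $1/(s+1)$ such that $1/(s+1)-F_2G_2$ vanishes at each zero of $G_1$ in $\mathbb H$, with at least the same multiplicity. Then
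$$F_1=\frac{s/(s+1)-F_2\cdot sG_2}{G_1}$$
is analytic on $\mathbb H$ and satisfies $|F_1|\lesssim K^{\operatorname{Re}s}$. The function $W=F_1W_1+F_2W_2$ has the properties in (16).

*(c) Proof of (13).* Applying $P$ in the variable $t$ removes $z'\gamma$ and gives
$$Pe_0(\cdot,z)=P\alpha+\Delta(\cdot,z)[P\mu].$$
By (16),
$$\int W(\cdot,z)\big[Pe_0(\cdot,z)\big]\,dz=P^2\mu.$$
By (14) and (15) there are constants $c$ and $c_1$ with $\|\mu-c-c_1\log u\|_{\bar a}\lesssim\|e_0\|_K$. Substituting into the definition of $e_0$ gives
$$\|\alpha(t)+z'\gamma-c_1\log(a/b)\|_1\lesssim\|e_0\|_K.$$
By Assumption 4(ii), the constant function, the coordinates of $z$ and $\log(a/b)$ are linearly independent on $\mathcal Z$. Subtracting the average over $z$ thus gives $|\gamma|+|c_1|\lesssim\|e_0\|_K$. The bounds for $\alpha$ and $\mu-c$ follow, which proves (13).

*Step 4: conclusion.* Fix a small $x$. Subtract from $\mu$ the constant that attains the infimum in (13). This changes neither $e$ nor $e_0$, and (10) and (11) hold for the new $\mu$ with the same constants. By (13), (11) and a bounded number of applications of (10),
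$$J(x)\lesssim\|e\|_{Kx}+xJ(Kx)\lesssim\|e\|_{Kx}+xJ(x).$$
Hence there is $x_0\le1/K$ such that $J(x)\lesssim\|e\|_{Kx}$ for $x\le x_0$.

For arbitrary $x\in(0,1]$, apply this at $x_0x$ and use (10) a bounded number of times. This gives $J(x)\lesssim J(x_0x)+\|e\|_x\lesssim\|e\|_x$. $\square$

**Proof of Proposition 1.** Let $\Lambda_0=\int_0^te^\ell$, and define $\tilde\Lambda_0$ likewise. Put
$$\mu=\tilde m-m,\qquad \gamma=(1+\tilde\kappa)(\tilde\beta-\beta),\qquad\alpha=\tilde\ell-\ell+\tilde\kappa\log(\tilde\Lambda_0/\Lambda_0).$$
With $e$ as in (9), equations (1) and (2) give the exact identity
$$e=-Q(\tilde\theta)-\{\tilde m_0(\tilde\Lambda)-\tilde m_0(\Lambda)\}.$$

Both $\Lambda_0/t$ and $\tilde\Lambda_0/t$ lie between positive constants, and $\alpha$ is bounded. Integrating $(\tilde\Lambda_0^{1+\tilde\kappa})'=e^\alpha(\Lambda_0^{1+\tilde\kappa})'$ therefore gives
$$|\tilde\Lambda_0(t)-\Lambda_0(t)|\lesssim\int_0^t|\alpha|.\tag{17}$$
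Hence $|\tilde m_0(\tilde\Lambda)-\tilde m_0(\Lambda)|\lesssim t|\gamma|+\int_0^t|\alpha|$. With $I(x)=x|\gamma|^2+\|\alpha\|_x^2$, Lemma 3 yields
$$I(x)\lesssim\|e\|_x^2\lesssim\|Q(\tilde\theta)\|^2+\int_0^xI(t)\,dt.$$
By Gronwall's inequality $I(1)\lesssim\|Q(\tilde\theta)\|^2$, and then $\|e\|\lesssim\|Q(\tilde\theta)\|$.

Lemma 3 at $x=1$ now bounds the first and third terms of (3). By (17) and Hardy's inequality, $\|\log(\tilde\Lambda_0/\Lambda_0)\|\lesssim\|\alpha\|$, which bounds the second.

If $\tilde\theta$ generates the same data as $\theta$, then $Q(\tilde\theta)=0$. So $\tilde\beta=\beta$, $\tilde S=S$, and $\tilde g$ is proportional to $g$ on $[0,U]$. This determines the copula on $\{\mathcal K\ge e^{-U}\}$. It also determines $R$, through $g(\Lambda_C)=g(A)-g(\Lambda)$. $\square$

**Submodels.** The proofs of Propositions 2 and 3 use the following paths. Call a direction $v$ *smooth* if $\dot\kappa=0$, $\dot\ell$ is smooth, and $\dot m_0$ is smooth with compact support. Take such a $v$ and a smooth function $\zeta(t,z)$. By Lemma 1, for small $|\epsilon|$ the pair $(\theta+\epsilon v,\ A+\epsilon\int_0^t\zeta)$ defines a model that satisfies Assumptions 1–3.

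Let $\xi_j$ be the derivative of $\log h_j$ at $\epsilon=0$. The path is differentiable in quadratic mean, with score $\sum_j\int\xi_j\,dM_j$ and Fisher information $\sum_j\iint\xi_j^2h_j\pi p\,dt\,dz$. Differentiating the definition of $A$ and equation (1) gives
$$\xi_1h_1+\xi_2h_2=\zeta,\qquad B\xi:=\xi_1+m'(A)\int_0^t(\xi_1h_1+\xi_2h_2)=Lv.\tag{18}$$

**Proof of Proposition 2.** Here $m=0$, so
$$Lv=\dot\ell(t)+z'\dot\beta+\dot m(bt)-\dot m(at).$$
Take $\zeta=0$. By (18) the Fisher information is then $\lesssim\|Lv\|^2$. Let $\chi$ be a smooth function, equal to $0$ on $(-\infty,-2]$ and to $1$ on $[-1,\infty)$. We define smooth directions $v_j$ for large $j$, cutting $\dot m_j$ off beyond $U$.

Suppose first that $a^s-b^s=d$, so that $d\ne0$. Take
$$\dot m_j(u)=u^s\chi(j^{-1}\log u),\qquad\dot\ell_j(t)=d\,t^s\chi(j^{-1}\log t),\qquad\dot\beta=0.$$
Then $|Lv_j|\lesssim t^s/j$, and $Lv_j$ vanishes unless $-2j-K\le\log t\le-j+K$. Since $2s+1\ge0$, we get $\|Lv_j\|^2\lesssim1/j$. The derivative of $\Lambda(t|z)$ along $v_j$ tends to $b(z)\,d\,t^{s+1}/(s+1)\ne0$.

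Suppose next that $\log a$ is affine. Take $\dot m_j(u)=\chi(j^{-1}\log u)\log u$, and choose a constant $\dot\ell$ and a vector $\dot\beta$ with $\dot\ell+z'\dot\beta=\log(a/b)$. Then $Lv_j$ is uniformly bounded and vanishes for $t\ge Ke^{-j}$, so $\|Lv_j\|\to0$. The derivative of $\Lambda(t|z)$ is $b(z)\,t\log(a(z)/b(z))>0$.

In both cases the Cramér–Rao bound for $S(t|z)$ in the $j$th submodel tends to infinity. By the convolution theorem, the limit law of a regular estimator would have normal factors of arbitrarily large variance, which is impossible. $\square$

The proof of Proposition 3 needs a rate for the preliminary estimator.

**Lemma 4.** *Let Assumptions 1–5 hold and put $\eta=n^{-1/(2r)}$. Then*
$$|\hat\beta-\beta|+\sup|\hat\ell-\ell|+|\hat\kappa-\kappa|+\sup_{[0,U+\eta]}|\hat m_0'-m_0'|=O_p(n^{-1/3}).$$

**Proof.** Step 1 of the procedure gives $\hat A/A-1=O_p(\varepsilon_n)$ uniformly. So $\sup_\Theta\|\hat Q-Q\|=O_p(\varepsilon_n)$. Since $Q(\theta)=0$, it follows that $\|Q(\hat\theta)\|=O_p(\varepsilon_n)$. By Proposition 1, the left side of (3) at $\hat\theta$ is $O_p(\varepsilon_n)$.

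The set $\{z:A(1|z)\ge U-\eta\}$ has measure $\gtrsim\eta^k$. Hence, for some constant $c$,
$$\|\hat m-m-c\|_{U-\eta}=O_p(\eta^{-k/2}\varepsilon_n),\qquad\|\hat m-m-c\|_\eta=O_p(\varepsilon_n).$$

Let $F$ have a bounded $r$th derivative. Taylor's theorem and the equivalence of norms on polynomials of degree less than $r$ give, for $j=0,1$,
$$\sup_{[u,u+3\eta]}|F^{(j)}|\lesssim\eta^{-j}\big(\eta^{-1/2}\|F\|_{L^2(u,u+\eta)}+\eta^r\big).\tag{19}$$
Note that $\eta^r=n^{-1/2}\le\varepsilon_n$ for large $n$. Applying (19) and its mirror image gives $\sup|\hat\ell-\ell|=O_p(\eta^{-1/2}\varepsilon_n)$.

By rescaling, the distance in $L^2(0,\eta)$ from $\log u$ to the polynomials of degree less than $r$ is a positive constant times $\eta^{1/2}$. Therefore $\hat\kappa-\kappa=O_p(\eta^{-1/2}\varepsilon_n)$.

On any interval of length $\eta$, the $L^2$ distance from $\log u$ to the constants is $\lesssim\eta^{1/2}$. So, uniformly over such intervals in $[0,U-\eta]$, the function $\hat m_0-m_0$ is within $O_p(\eta^{-k/2}\varepsilon_n)$ of a constant. By (19),
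$$\sup_{[0,U+\eta]}|\hat m_0'-m_0'|=O_p(\eta^{-(k+3)/2}\varepsilon_n).$$

Finally, $\varepsilon_n=O(n^{-1/2+(k+1)/(4r)})$. All errors are thus $O_p(n^{-1/2+(k+2)/(2r)})$, which is $O_p(n^{-1/3})$ because $r\ge3(k+2)$. $\square$

**Proof of Proposition 3.**

*Part (i).* Apply (3) to $\theta+\epsilon v$ and let $\epsilon\downarrow0$, replacing $v$ by $-v$ if $\dot\kappa<0$. Since $Q(\theta+\epsilon v)=-\epsilon Lv+o(\epsilon)$ uniformly in $(t,z)$, we obtain
$$|\dot\beta|+\|\dot\ell\|+\inf_c\|\dot m\circ A-c\|\lesssim\|Lv\|.$$
This gives $|\nu'_\theta(v)|\lesssim\|Lv\|$ when $\nu$ is a component of $\beta$ or a value of $S$.

For the copula, put $u_j=-\log s_j$ and $u_3=-\log\mathcal K(s_1,s_2)<U$. Then $g(u_3)=g(u_1)+g(u_2)$, and the derivative of $u_3$ is
$$\frac1{g'(u_3)}\Big(\int_0^{u_1}+\int_0^{u_2}-\int_0^{u_3}\Big)\dot m\,g'.$$
This is unchanged when a constant is added to $\dot m$. Because $u_3<U$, it is bounded by a multiple of $\inf_c\|\dot m-c\|_{u_3}\lesssim\inf_c\|\dot m\circ A-c\|$. So $|\nu'_\theta(v)|\lesssim\|Lv\|$ in this case too.

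By the Riesz representation theorem, the closed affine set of weights in (i) is not empty. Since $|m'(A)|\lesssim1/t$, Hardy's inequality gives $\|w^\sharp\|\lesssim\|w\|$, and hence $V(w)\lesssim\|w\|^2$. The reverse inequality follows from (6) and $w/h_1=(w/h_1+w^\sharp)-w^\sharp$. Thus $V^{1/2}$ is an equivalent Hilbert norm, and the minimiser $w_0$ exists and is unique.

*Part (ii).* Identify a pair $\xi$ of square integrable functions with the score $\sum_j\int\xi_j\,dM_j$. By (5) and Fubini's theorem,
$$E\Big[\psi_w\sum_j\int\xi_j\,dM_j\Big]=\langle w,\xi_1\rangle+\langle w^\sharp,\xi_1h_1+\xi_2h_2\rangle=\langle w,B\xi\rangle.\tag{20}$$
Along the paths in (18), this equals $\nu'_\theta(v)$ when $w=w_0$. Scores for $p$ are orthogonal to $\psi_{w_0}$ and leave $\nu$ unchanged. So $\psi_{w_0}$ is an influence function for $\nu$.

By Hardy's inequality, $\xi\mapsto(B\xi,\ \xi_1h_1+\xi_2h_2)$ is a bounded bijection of $L^2\times L^2$ with bounded inverse. Moreover $Lv$ is continuous in $(\dot\beta,\dot\ell,\dot m)$ for the $L^2$ norms, so the smooth directions have dense image in the range of $L$. By (18), the closed span of the scores of our paths is therefore
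$$\{\xi:B\xi\in\overline{\operatorname{range}L}\}.$$

Let $\xi^0$ be the pair that represents $\psi_{w_0}$ in (5). If $w$ is orthogonal to the range of $L$, minimality of $w_0$ gives $E[\psi_w\psi_{w_0}]=0$. By (20) this says $\langle w,B\xi^0\rangle=0$. Hence $B\xi^0\in\overline{\operatorname{range}L}$. So $\psi_{w_0}$ lies in the tangent space and is the efficient influence function.

*Part (iii).* Let $\hat v=\theta-\hat\theta$, with its last component continued as a constant beyond $U+\eta$. With probability tending to one, this modification affects none of the quantities below, since $\hat A$ and $\hat\Lambda$ are then at most $U+\eta$. By Lemma 4, $|\hat v|_*=O_p(n^{-1/3})$. The quantities
$$\hat A/A-1,\qquad \hat\Lambda/\Lambda-1,\qquad t\{\hat m'(\hat A)-m'(A)\},\qquad t\{\hat m'(\hat\Lambda)-m'(\Lambda)\}$$
are therefore uniformly $O_p(n^{-1/3})$. For each of our functionals, $\nu'_\theta$ is locally Lipschitz in $\theta$ for $|\cdot|_*$. Together with Hardy's inequality, these facts give
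$$\sup_{|v|_*\le1}\big\{\|\hat Lv-Lv\|+|\nu'_{\hat\theta}(v)-\nu'_\theta(v)|\big\}=O_p(n^{-1/3}),\tag{21}$$
$$\sup_{\|w\|\le1}\big\{|\hat V(w)-V(w)|+\mathbb E(\hat\psi_w-\psi_w)^2\big\}=o_p(1).\tag{22}$$
Here $\mathbb E$ is the expectation over a new observation, given the first half of the sample.

We first show that $\|\hat w-w_0\|\overset p\to0$. By (21), $w_0$ satisfies (7) with probability tending to one. By (22), $\hat w$ then exists and $V(\hat w)\le V(w_0)+o_p(1)$. From any subsequence, pass to a further one along which this bound holds with an error tending to zero almost surely, and along which the left side of (21) does too. Then $\hat w$ is bounded. By (7) and (21), any weak limit point $\bar w$ satisfies the constraint in (i), and $V(\bar w)\le V(w_0)$. So $\bar w=w_0$. Weak convergence and $\limsup V(\hat w)\le V(w_0)$ imply strong convergence. This proves the claim, and with (22) it proves that $\hat\sigma^2$ is consistent.

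Next we compute the conditional mean of (8). Expanding (1) around the estimated quantities gives, uniformly in $(t,z)$,
$$\hat L\hat v=\hat Q(\hat\theta)+\frac{h_1-\hat h_1}{\hat h_1}+\hat m'(\hat A)(A-\hat A)+O_p(n^{-2/3}).\tag{23}$$
For the terms in $m_0$, the remainder is bounded using Lemma 4 and the bound on second derivatives. For the terms in $\kappa\log u$, it is bounded using $\hat\kappa-\kappa$ and the relative errors of $\hat A$ and $\hat\Lambda$.

Given $Z=z$, the increment $dN_j-Y\hat h_j\,dt$ has mean $\pi(h_j-\hat h_j)\,dt$. Since $\pi p/(\hat\pi\hat p)=1+O_p(\varepsilon_n)$ uniformly, (5) and Fubini's theorem give
$$\mathbb E\hat\psi_{\hat w}=\Big\langle\hat w,\ \frac{h_1-\hat h_1}{\hat h_1}+\hat m'(\hat A)(A-\hat A)\Big\rangle+O_p(\varepsilon_n^2).$$
By (23) and (7), the conditional mean of (8) is therefore
$$\nu(\hat\theta)+\langle\hat w,\hat L\hat v\rangle+O_p(n^{-2/3})=\nu(\hat\theta)+\nu'_{\hat\theta}(\hat v)+O_p(n^{-7/12})=\nu(\theta)+o_p(n^{-1/2}).$$

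Finally, $\mathbb E(\hat\psi_{\hat w}-\psi_{w_0})^2=o_p(1)$ by (22) and the convergence of $\hat w$. Chebyshev's inequality, applied conditionally on the first half, shows that (8) equals
$$\nu(\theta)+\mathbb P_2\psi_{w_0}+o_p(n^{-1/2}).$$
Averaging over the two halves gives the stated expansion. Regularity and efficiency follow from part (ii) and Lemma 25.23 of van der Vaart (1998). $\square$
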